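# Small Clients Add Up Only Logarithmically: Minimax Rates for Resource-Adaptive Federated Learning of Linear Models with Mixed Heterogeneity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence bounds for federated training with submodels contain an error term that does not vanish. We determine how much of it is unavoidable when the server may send any encoding of the model, clients may compute anything, and the two may interact freely.

We study linear predictors with $K$ regions of $V$ weights and outputs in $[-A,A]$. A client of capacity $k$ holds at most $1+kV/\log_2K$ samples. Over all rounds that use these samples, it receives at most $kV$ bits and reveals at most $k$ bits. Suppose that $K$ is large, $k=O(K)$, and there are $n$ clients, with $(KV)^{14}\le n\le e^k$ and $1\le A^2\le k\ln n$. We prove that the minimax excess risk over smooth, convex, Lipschitz losses is

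$$\Theta\big(A^2/(k\ln n)\big).$$

Without smoothness it is the square root of this quantity. The lower bound holds already for $n\ge KV$, and it follows from a new communication inequality based on the sharp Hausdorff–Young theorem. The upper bound uses random submodels and one private bit per client. With a fixed number of device tiers, the best tier determines the error if all tiers share a data distribution. Otherwise every tier contributes its own error.

## KEYWORDS

Federated learning, Limited resources, Heterogeneity, Communication lower bounds

## 1 INTRODUCTION

Cross-device federated learning often involves devices that cannot hold the model being trained. A common response is to give each device a submodel and to assemble the global model at the server [1–4]. The hope is that many small clients can do the work of a few large ones.

Wang et al. [1] formulate this paradigm in great generality. In their algorithms *RA-Fed* and *RAM-Fed*, a client trains an arbitrarily compressed and arbitrarily masked copy of the global model. They state the rate $O(1/\sqrt{\Gamma^*TQ})$ for coverage $\Gamma^*$, $T$ local steps and $Q$ rounds. Their theorems also contain a term proportional to the mask and compression noise, which this rate leaves out and which does not decrease with $Q$. One might expect a better mask, compressor or aggregation rule to remove it.

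In this paper we ask what *any* protocol can achieve with such clients. Four difficulties arise. (1) **Arbitrary encodings.** The server may send a sketch, a quantized model or a distilled model, so we cannot argue that some weights are never seen. (2) **Interaction and local computation.** A client sees all of its data, may compute without limit, and may help choose what it receives. (3) **Weak signals.** The server can combine $n$ tiny statistical advantages, so each client's advantage must be bounded well below $1/n$. (4) **Mixed heterogeneity.** Capacities differ, and the data may differ with them.

We show that a conversation of capacity $k$ reveals a prediction only as if through Gaussian noise of variance about $A^2/k$, in the sense that its high-frequency components decay at the Gaussian rate. Training then contains a deconvolution problem, in which more data helps only logarithmically. Our contributions concern linear models, and the lower bounds hold in the range of Assumption 1:

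- We prove a Fourier decay bound for interactive two-party protocols, with separate prices for download and upload (Lemma 2).
- We deduce a lower bound for all protocols, for the absolute, Huber and log-cosh losses (Theorem 2). It covers finite-precision *RA-Fed* and *RAM-Fed* on fresh samples, with any mask policy and compressor.
- We give a submodel algorithm, *DC-Fed*, that attains the minimax rate once the number of clients exceeds a fixed polynomial in the model size (Theorem 1).
- In the same regime, we determine the cost of mixed heterogeneity for a fixed number of device tiers (Corollary 1).

In short, up to constant factors, $n$ clients of capacity $k$ achieve the error that plain subsampling guarantees at capacity $k\ln n$, and in the worst case they can do no better.

## 2 RELATED WORK

Analyses of submodel training [1, 4–7] and of compressed iterates [8] leave a residual error. Shulgin and Richtárik [5] compute this error for independent subnet training on quadratics. These results concern particular algorithms. Downlink error feedback [9] converges exactly, but each client keeps a full-size model. When only the uplink is restricted, convex optimization slows down by a polynomial factor [10].

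Two lines of lower bounds are closest to ours. In learning with limited attributes, the learner reads a few coordinates of each example. The square loss can still be minimized [11], while Bullins, Hazan and Koren [12] prove precision limits for the absolute and hinge losses. Our clients read the whole example and exchange arbitrary messages. Dagan and Feldman [13] prove exponential lower bounds for *non-interactive* private or communication-limited learning. Guessing a $b$-bit download reduces to their setting at a cost of $2^b$. In our range, that cost is at least comparable to the number of clients on a logarithmic scale, and is usually far larger.

The scale $1/\sqrt k$ is familiar from Gap-Hamming [14] and distributed correlation estimation [15]. Fourier growth bounds for protocols [16] are also related. We need exponential decay beyond that scale, which to our knowledge these works do not provide. Our analytic tool is Beckner's theorem [17], and our message cost is a form of maximal leakage [18]. Oscillating perturbations and band-limited smoothing are standard in deconvolution [19]. The algorithm uses the Poisson estimator [20]; a related debiasing method for noisy data appears in [21].

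## 3 PRELIMINARIES

The model $\theta=(\theta^1,\dots,\theta^K)$ has $K$ regions of $V$ weights. Put $P=KV$ and $\Theta=[-1,1]^P$. A sample consists of a label $y$ and features $\phi=(\phi^1,\dots,\phi^K)$, where $\phi^l\in\mathbb R^V$ and $\|\phi^l\|_1\le1$. The prediction is

$$z(\theta,\phi)=\frac AK\sum_{l=1}^K\langle\theta^l,\phi^l\rangle .$$

For $V=1$ this is a dense linear model. For large $V$, a region can be a lookup table. The choice $A=1$ is mean-field scaling, and $A=\sqrt K$ is the usual scaling of a linear layer.

The loss $\ell_y(z)$ is known, convex and 1-Lipschitz in $z$. We call it *smooth* if $\ell_y'$ is also 1-Lipschitz. There are $G$ device tiers. Tier $g$ has $n_g$ clients, each holding independent samples from a distribution $\mathcal D_g$ with $\mathbb E|\ell_y(0)|<\infty$. For given weights $\pi_g\ge0$ summing to one, define

$$F(\theta)=\sum_{g=1}^G\pi_g\,\mathbb E_{\mathcal D_g}\,\ell_y(z(\theta,\phi)),\qquad \mathcal E(\theta)=F(\theta)-\min_\Theta F .$$

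**Definition 1. Protocols.** All parties share a random seed and have private randomness and unlimited computation. The server holds a separate conversation with each client and may interleave the conversations adaptively. A client sees only its data, the seed and its own conversation. Each conversation has a bounded number of messages. The seed and its earlier messages determine who speaks next and when it ends. Finally, the server outputs $\hat\theta\in\mathbb R^P$.

**Definition 2. Cost and capacity.** A message has cost $\log_2\|\Lambda\|$ if its law, given everything the sender knows, is bounded above by a finite measure $\Lambda$ that depends only on the seed and the conversation so far. Here $\|\Lambda\|$ is the total mass. A client has *capacity* $k$ if, in every conversation, its incoming messages cost at most $kV$ in total and its outgoing messages cost at most $k$.

A string of $b$ bits costs $b$, by taking the counting measure. An $\epsilon$-locally private message of any length costs at most $\epsilon\log_2e$. For $V=1$, capacity is a symmetric bandwidth limit. For large $V$, the upload limit acts as a privacy requirement, since a sparse sample may be much shorter than a submodel.

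Clients of tier $g$ have integer capacity $k_g$. The key quantity is the **resolution**

$$H_g=\frac{A}{\sqrt{k_g\ln n_g}} .$$

Both of our bounds use the Jackson kernel

$$B(t)=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4=\int_{-1}^1e^{\mathrm iwt}\,\mu(dw),\qquad B_h(\xi)=\frac1hB(\xi/h). \tag{1}$$

It is an even probability density with $\int t^2B(t)\,dt=12$. The measure $\mu$ is a multiple of the fourfold convolution of the uniform law on $[-1/4,1/4]$. It is positive and symmetric, with mass $B(0)\in(1/9,1/8)$.

## 4 ALGORITHM DESIGN

A random submodel gives a noisy prediction. *DC-Fed* removes the resulting bias at low frequencies by deconvolution, and smooths the loss to discard the high frequencies. For a client of tier $g$, set

$$h_g=8\sqrt2\,H_g,\qquad \varepsilon_g=\sqrt{\frac{\ln n_g}{2k_g}},\qquad U_g=2k_gn_g^{1/4},$$

$$\tilde\ell_y=\ell_y*B_{h_g},\qquad a_y(w)=\int e^{-\mathrm iwr/h_g}\,\ell_y''(dr).$$

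Here $\ell_y''$ is a positive measure of mass at most 2, so $|a_y|\le2$. One exchange at the global model $\theta$ proceeds as follows.

- **Mask generation.** The seed supplies $m\sim\mathrm{Poisson}(k_g/8)$, uniform regions $l_1,\dots,l_m$, and a uniform coordinate $o\in\{1,\dots,P\}$, all independent. If $m>k_g$, the client sets $\hat d=0$ and goes directly to the upload.
- **Submodel construction.** For each $j\le m$, the server sends an independent unbiased rounding $\tilde\theta^j\in\{\pm1\}^V$ of $\theta^{l_j}$.
- **Local computation.** The client takes one sample $(\phi,y)$ and draws independent signs $\zeta_j$ with means $\langle\tilde\theta^j,\phi^{l_j}\rangle$. It computes

$$\hat d=\tilde\ell_y'(0)+\operatorname{Re}\int a_y(w)\,\frac{\Pi(w)-1}{\mathrm iw}\,\mu(dw),\qquad \Pi(w)=\prod_{j=1}^m(1+\mathrm iw\varepsilon_g\zeta_j). \tag{2}$$

- **Upload.** The client sends one sign $\tau$ with mean $\hat d\,\phi_o/(3U_g)$. The server decodes it as the vector $3U_gAV\tau\,e_o$.

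**Algorithm 1: DC-Fed**

1. Set $Q=\min_gn_g$, $\bar k=\max_gk_g$, $\gamma=\sqrt P/(9AV\bar kQ^{3/4})$ and $\theta_1=0$.
2. For $q=1,\dots,Q$:
   - In each tier $g$, run the exchange at $\theta_q$ with $\lfloor n_g/Q\rfloor$ new clients. Let $v_{q,g}$ be the average decoded vector.
   - Set $v_q=\sum_g\pi_gv_{q,g}$ and $\theta_{q+1}=\mathrm{Proj}_\Theta(\theta_q-\gamma v_q)$.
3. Output $\hat\theta=\frac1Q\sum_{q=1}^Q\theta_q$.

## 5 CONVERGENCE ANALYSIS

We first analyze *DC-Fed* and then bound all protocols. The proofs are in the Supplement.

### 5.1 Convergence analysis of DC-Fed

**Lemma 1. Accuracy of the local estimate.** *Let $n_g\ge2$ and $k_g\ge\ln n_g$. For every $\theta\in\Theta$ and every sample,*

$$|\hat d|\le U_g,\qquad \big|\mathbb E\hat d-\tilde\ell_y'(z(\theta,\phi))\big|\le n_g^{-1/4}.$$

Each value of $\tau$ therefore has probability between $1/3$ and $2/3$. So the upload is $\ln2$-locally private, and the algorithm respects all capacities.

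**Theorem 1.** *Let $n_g\ge2$ and $k_g\ge\ln n_g$ for all $g$. For arbitrary distributions $\mathcal D_g$, DC-Fed satisfies*

$$\mathbb E\,\mathcal E(\hat\theta)\le\sum_g\pi_g\cdot40H_g+\frac{11AV\bar k\sqrt P}{Q^{1/4}} .$$

*If the loss is smooth, $40H_g$ can be replaced by $768H_g^2$.*

### 5.2 Lower bound for all protocols

Consider two parties. Alice holds a uniform table $W\in[-1,1]^{D\times V}$. Bob independently holds $X=(v_l,x_l)_{l\le D}$, uniform on $(\{1,\dots,V\}\times[-1,1])^D$. Let

$$S=\sum_{l=1}^Dx_lW_{l,v_l}.$$

**Lemma 2. Fourier decay under interaction.** *Let $0<\eta\le1/2$, $J\ge1$ and $|\alpha|\ge3e^{2J}\sqrt\eta$. Suppose that Alice's messages cost at most $b$ in total and Bob's at most $u$. Then every event $E$ determined by the conversation satisfies*

$$\big|\mathbb E[\mathbf 1_E\,e^{\mathrm i\alpha S}]\big|\le\big(J^{-D}\,2^{\,b/V+u}\big)^{\eta}.$$

If $b/V+u=O(D)$, we can take $J$ constant and $\eta$ proportional to $\alpha^2$. For $|\alpha|\le1$, the bound becomes $e^{-\Omega(D\alpha^2)}$. Up to the constant in the exponent, this is the decay one has with no communication at all.

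**Assumption 1. Parameter range.** For a constant $R\ge1$ and every tier $g$,

$$n_g\ge P,\qquad \ln n_g\le k_g\le RK,\qquad 1\le A\le\sqrt{k_g\ln n_g}.$$

Each client of tier $g$ holds at least one and at most $1+k_gV/\log_2K$ samples.

We use three losses of the form $\ell_y(z)=\ell(y-z)$, each with an associated error function $\Delta$.

| Loss | $\ell'(r)$ | $\Delta(H)$ |
|---|---|---|
| absolute | $\operatorname{sign}r$ | $cH$ |
| Huber | $\max(-1,\min(r,1))$ | $cH^2$ |
| log-cosh | $\tanh r$ | $c\,e^{-1/(cH)}$ |

**Theorem 2.** *There are $c>0$ and $K_0$, depending only on $R$ and $G$, with the following property. Let $K\ge K_0$ and let Assumption 1 hold. Fix one of the three losses and any protocol with capacities $k_g$.*

*(a) There is a distribution, shared by all tiers, for which $\mathcal E(\hat\theta)\ge\Delta(\min_gH_g)$ with probability at least $1/4$.*

*(b) There are distributions $\mathcal D_1,\dots,\mathcal D_G$ for which $\mathcal E(\hat\theta)\ge\max_g\pi_g\Delta(H_g)$ with probability at least $1/4$.*

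For a given loss, the minimax risk is the infimum, over protocols with outputs in $\Theta$, of the worst-case value of $\mathbb E\,\mathcal E(\hat\theta)$. Let $\mathcal R_1$ be its supremum over all our losses, and $\mathcal R_2$ its supremum over the smooth ones.

**Corollary 1.** *Under the conditions of Theorem 2, suppose also that $n_g\ge P^{14}$ for all $g$. For $\nu\in\{1,2\}$, with constants depending only on $R$ and $G$,*

$$\mathcal R_\nu\asymp\begin{cases}\min_gH_g^\nu&\text{if all tiers share one distribution,}\\[2pt] \sum_g\pi_gH_g^\nu&\text{if the distributions are unrestricted.}\end{cases}$$

**Corollary 2.** *Let $V=1$, $K\ge K_0$, $A=\sqrt K$ and $k=\kappa K$ with $0<\kappa\le R$. Run RA-Fed or RAM-Fed with any mask policy, compressor and step sizes. Suppose that each submodel, including its mask, and each per-sample gradient is stored in $k$ bits. Suppose that $n$ per-sample gradients are computed, each on a fresh sample, where $\max(K,e^{1/\kappa})\le n\le e^k$. Then there is a Huber regression problem with identical client distributions on which, with probability at least $1/4$,*

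$$\mathcal E(\hat\theta)\ge\frac{c}{\kappa\ln n}.$$

**Remark 1. Impact of the number of clients.** Sampling $k$ regions and rescaling gives an unbiased prediction with variance at most $A^2/k$. This changes a smooth objective by at most $A^2/(2k)$. In the range of Corollary 1, the best protocol improves on that guarantee by a factor of order $\ln n$.

**Remark 2. Impact of mixed heterogeneity.** With shared data, using only the tier with the largest $k_g\ln n_g$ is optimal up to constants. With tier-dependent data, strong devices cannot remove the error contributed by weak ones.

**Remark 3. Impact of the loss.** The obstruction is not confined to losses with kinks. For the analytic log-cosh loss, the scaling of Corollary 2 gives error at least $\exp(-O(\sqrt{\kappa\ln n}))$ throughout the stated range. As a function of $n$, this decreases more slowly than any power. The square loss behaves differently, because its gradient is linear and can be debiased [11].

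**Remark 4. Scope.** Both budgets are needed. With unlimited download, clients can evaluate the exact derivative, and one-bit uploads give error $O(AV\sqrt{P/n})$. With unlimited upload, they can send their samples. The budgets also count all rounds that use the same samples. A method that keeps a sample while the whole model is streamed past it is charged for the whole stream. Finally, $c$ is not optimized and decreases very quickly as $R$ and $G$ grow.

## 6 CONCLUSION

For linear models in the range of Corollary 1, we determined the minimax error of resource-adaptive federated learning over all encodings and interactive protocols. Random submodels with deconvolution are optimal up to constants, and the number of clients enters only through its logarithm. Sharp constants, matching bounds for smaller populations, and intermediate levels of data heterogeneity remain open.

## A SUPPLEMENT

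### A.1 Part One: the upper bound

**Proof of Lemma 1.** Drop the index $g$, and fix $\theta$ and the sample. Let $d$ denote expression (2) without the cutoff at $m>k$.

The signs $\zeta_j$ are independent with mean $z/A$. Since $k\varepsilon/8=A/h$, the Poisson generating function gives

$$\mathbb E\,\Pi(w)=\exp\Big(\frac k8\,\mathrm iw\varepsilon\frac zA\Big)=e^{\mathrm iwz/h}.$$

By (1), $\tilde\ell_y''(z)=h^{-1}\int a_y(w)e^{\mathrm iwz/h}\mu(dw)$. Integrating in $z$ gives

$$\tilde\ell_y'(z)=\tilde\ell_y'(0)+\int a_y(w)\frac{e^{\mathrm iwz/h}-1}{\mathrm iw}\,\mu(dw).$$

For $|w|\le1$ we have $|\Pi'(w)|\le m(1+\varepsilon^2)^{m/2}$. Since $\Pi(0)=1$, $2B(0)\le1/4$ and $\varepsilon^2\le1/2$,

$$|d|\le1+\tfrac m4(1+\varepsilon^2)^{m/2}\le2^m .$$

The same bound justifies Fubini's theorem, so $\mathbb Ed=\tilde\ell_y'(z)$. For $m\le k$, it gives $|d|\le1+\frac k4e^{k\varepsilon^2/2}\le2kn^{1/4}$. The cutoff changes the mean by at most

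$$\mathbb E[2^m\mathbf 1_{m>k}]\le2^{-k}\,\mathbb E4^m=2^{-k}e^{3k/8}\le e^{-k/4}\le n^{-1/4}.\qquad\square$$

**Proof of Theorem 1.** Let $\tilde F$ be the objective in which each tier uses its smoothed loss. It is convex. Jensen's inequality and the second moment of $B$ give

$$0\le\tilde\ell_y-\ell_y\le\sqrt{12}\,h_g\le40H_g .$$

For smooth losses, Taylor's theorem improves the upper bound to $6h_g^2=768H_g^2$.

Given $\theta_q$ and the sample, a decoded vector has mean $\frac AK(\mathbb E\hat d)\phi$. Let $\theta^*$ minimize $F$ on $\Theta$. Predictions of two models in $\Theta$ differ by at most $2A$. Convexity and Lemma 1 therefore give

$$\tilde F(\theta_q)-\tilde F(\theta^*)\le\big\langle\mathbb E[v_q\mid\theta_q],\,\theta_q-\theta^*\big\rangle+2AQ^{-1/4}.$$

The conditional mean of $v_q$ has norm at most $2A$. The decoded vectors are conditionally independent, and $\lfloor n_g/Q\rfloor\ge n_g/(2Q)$. Hence

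$$\mathbb E\|v_q\|^2\le4A^2+\max_g\,(3U_gAV)^2\frac{2Q}{n_g}\le81A^2V^2\bar k^2\sqrt Q .$$

Projection onto $\Theta$ does not increase the distance to $\theta^*$. Expanding the squared distance and telescoping, we obtain

$$\frac1Q\sum_q\mathbb E\langle v_q,\theta_q-\theta^*\rangle\le\frac P{2\gamma Q}+\frac\gamma2\cdot81A^2V^2\bar k^2\sqrt Q=\frac{9AV\bar k\sqrt P}{Q^{1/4}} .$$

Finally, $F(\hat\theta)\le\frac1Q\sum_q\tilde F(\theta_q)$. Adding the smoothing error at $\theta^*$ proves the theorem. $\square$

### A.2 Part Two: proof of Lemma 2

Define exponents by

$$\frac1p=1-\eta,\qquad \frac1{p'}=\eta,\qquad \frac1r=1-\frac\eta V .$$

Then $1<r\le p\le2\le p'$. Unless $\mathbb R$ is indicated, norms refer to uniform probability measures.

**Step 1: one weight.** Beckner's theorem [17] states that, for $1<p\le2$ and $\hat\varphi(\xi)=\int\varphi(w)e^{-2\pi\mathrm i\xi w}dw$,

$$\|\hat\varphi\|_{L^{p'}(\mathbb R)}\le C_p\|\varphi\|_{L^p(\mathbb R)},\qquad C_p^2=\frac{p^{1/p}}{(p')^{1/p'}} .$$

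Here $C_p^2=(1-\eta)^{-(1-\eta)}\eta^\eta\le(e\eta)^\eta$.

For $x\in[-1,1]$, let $T_1\varphi(x)=\frac12\int_{-1}^1\varphi(w)e^{\mathrm i\alpha xw}dw$. A change of variables gives

$$\|T_1\varphi\|_{p'}\le\frac12\Big(\frac\pi{|\alpha|}\Big)^\eta C_p\,2^{1/p}\|\varphi\|_p\le\Big(\frac{\pi\sqrt{e\eta}}{2|\alpha|}\Big)^\eta\|\varphi\|_p\le e^{-2J\eta}\|\varphi\|_p . \tag{3}$$

The factor $\sqrt\eta$ comes from the sharp constant, and it is what allows small $\alpha$. Trivially, we also have $\|T_1\varphi\|_{p'}\le\|\varphi\|_1$.

**Step 2: one region.** For a complex function $f\in L^r([-1,1]^V)$, let $Tf(v,x)=\mathbb E_W[f(W)e^{\mathrm i\alpha xW_v}]$. We claim that

$$\|Tf\|_{p'}\le J^{-\eta}\|f\|_r . \tag{4}$$

Normalize so that $\mathbb E|f|=1$, and put

$$f_v=\mathbb E[f\mid W_v],\qquad \bar f_v=\mathbb E[\,|f|\mid W_v],\qquad \epsilon_v=\mathbb E\big[\bar f_v\mathbf 1_{\bar f_v>e^J}\big].$$

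Then $Tf(v,\cdot)=T_1f_v$ and $|f_v|\le\bar f_v$. The part of $f_v$ on $\{\bar f_v\le e^J\}$ has $p$-norm at most $e^{J\eta}(1-\epsilon_v)^{1-\eta}$. The remaining part has $1$-norm at most $\epsilon_v$. By Step 1 and Hölder's inequality,

$$\|T_1f_v\|_{p'}\le(e^{-J})^\eta(1-\epsilon_v)^{1-\eta}+\epsilon_v^\eta\,\epsilon_v^{1-\eta}\le(e^{-J}+\epsilon_v)^\eta .$$

Let $I=\mathbb E[|f|\ln|f|]$. Relative entropy with respect to a product measure is superadditive, so $\sum_v\mathbb E[\bar f_v\ln\bar f_v]\le I$. Since $t\ln t\ge-1/e$, we also have $\mathbb E[\bar f_v\ln\bar f_v]\ge J\epsilon_v-1/e$. Using $Je^{-J}\le1/e$, we get

$$\|Tf\|_{p'}^{p'}\le e^{-J}+\frac1V\sum_v\epsilon_v\le\frac{2/e+I/V}{J}\le\frac{e^{I/V}}J .$$

Jensen's inequality under the density $|f|$ gives $\|f\|_r\ge e^{(1-1/r)I}=e^{\eta I/V}$. This proves (4).

**Step 3: all regions.** Let $T'$ be another integral operator from $L^r$ to $L^{p'}$. Write the outer norm first. Since $r\le p'$, Minkowski's integral inequality gives

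$$\|(T\otimes T')f\|_{p'}\le\|T\|\,\|(\mathrm{Id}\otimes T')f\|_{L^{p'}L^r}\le\|T\|\,\|(\mathrm{Id}\otimes T')f\|_{L^rL^{p'}}\le\|T\|\|T'\|\|f\|_r .$$

Thus $T^{\otimes D}$ has norm at most $J^{-D\eta}$. By Hölder's inequality,

$$\big|\mathbb E[f_1(W)f_2(X)e^{\mathrm i\alpha S}]\big|\le J^{-D\eta}\|f_1\|_r\|f_2\|_p . \tag{5}$$

**Step 4: the conversation.** Fix the seed and average out the private randomness. The law of each message then depends only on the sender's input and the earlier messages. Averaging preserves the bound by $\Lambda$.

Let $\mathsf a(W,X)$ be the conditional probability of $E$. We show by induction on the maximum number of messages that, for all bounded $f_1$ and $f_2$,

$$\big|\mathbb E[f_1f_2\,\mathsf a\,e^{\mathrm i\alpha S}]\big|\le J^{-D\eta}\,2^{\eta(b/V+u)}\|f_1\|_r\|f_2\|_p . \tag{6}$$

With no messages, $\mathsf a$ is the constant 0 or 1, and (5) applies.

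Otherwise, suppose that Alice speaks first, at cost $t$. Her message $M$ has a density $\vartheta_M(W)\in[0,1]$ with respect to a measure $\Lambda$ of mass $2^t$. For each $M$, apply the induction hypothesis to the rest of the conversation, with the function $f_1\vartheta_M$ and the budget $b-t$. Since $\vartheta_M^r\le\vartheta_M$, Hölder's inequality gives

$$\int\|f_1\vartheta_M\|_r\,\Lambda(dM)\le2^{t\eta/V}\Big(\int\mathbb E\big[|f_1|^r\vartheta_M\big]\Lambda(dM)\Big)^{1/r}=2^{t\eta/V}\|f_1\|_r .$$

Integrating over $M$ proves (6). If Bob speaks first, the same argument with exponent $p$ gives the factor $2^{t\eta}$. Taking $f_1=f_2=1$ proves the lemma. $\square$

### A.3 Part Three: proof of Theorem 2

We construct two regression problems whose best intercepts have opposite signs. Their noise densities differ only at high frequencies.

**Step 1: parameters and features.** Take $K\ge2G$ and set

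$$L=\Big\lfloor\frac K{2G}\Big\rfloor,\qquad D_g=\min(23k_g,L),\qquad J=\max_g2^{23k_g/D_g},\qquad h=\frac{\min_gH_g}{400\,G\,e^{2J}} .$$

Since $L\ge K/(4G)$, we have $2\le J\le2^{92RG}$. Assumption 1 gives $h\le1/400$. For $K_0$ large enough, it also gives

$$400\le A/h\le400\,Ge^{2J}RK\le K^2/2 . \tag{7}$$

For each $g$, reserve $D_g$ disjoint groups of $\lfloor L/D_g\rfloor$ regions. These form *part* $g$. Draw independent uniform tables $W_g\in[-1,1]^{D_g\times V}$, once for the whole problem.

For each sample, draw independent inputs $X_g$ as in Lemma 2, with $D=D_g$. Every region in group $l$ of part $g$ receives the feature $x_{g,l}e_{v_{g,l}}$. All other regions, of which there are at least $K/2$, receive the constant feature $e_1$.

Consider the model that copies row $l$ of $W_g$ into each region of the corresponding group and is zero elsewhere. It lies in $\Theta$ and predicts

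$$z_W=\sum_g\lambda_gS_g,\qquad \lambda_g=\frac AK\Big\lfloor\frac L{D_g}\Big\rfloor\ge\frac A{184\,Gk_g},\qquad |z_W|\le\frac A2 .$$

Here $S_g$ is the sum $S$ formed from $W_g$ and $X_g$.

**Step 2: labels.** For $\sigma\in\{\pm1\}$, let $y=z_W+\xi$, where $\xi$ is independent noise with density $\rho_\sigma$. For the absolute and log-cosh losses, take

$$\rho_\sigma(\xi)=B_h(\xi)\Big(1+\sigma\sin\frac{2\xi}h\Big).$$

For the Huber loss, take

$$\rho_\sigma(\xi)=\frac12\sum_{j=\pm1}B_h(\xi-j)\Big(1+\sigma j\cos\frac{2(\xi-j)}h\Big).$$

By (1), these are probability densities. They satisfy $\rho_-(\xi)=\rho_+(-\xi)$ and $\rho_\sigma\le1/(4h)$. Their difference has the form

$$\psi(\xi):=\rho_+(\xi)-\rho_-(\xi)=\int_{|\omega|\ge1/h}e^{\mathrm i\omega\xi}\,\chi(d\omega),\qquad \|\chi\|\le\frac{2B(0)}h\le\frac1{4h}, \tag{8}$$

where $\chi$ is a complex measure and $\|\chi\|$ is its total variation.

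**Step 3: an accurate model reveals $\sigma$.** Let $\Phi_\sigma(\beta)=\int\ell(\xi-\beta)\rho_\sigma(\xi)\,d\xi$. This function is convex, and $\Phi_-(\beta)=\Phi_+(-\beta)$.

We use the following classical integrals over $\mathbb R$. They are understood as limits with a factor $e^{-\epsilon|t|}$, and the convergence is uniform for $a\in[1,3]$:

$$\int\operatorname{sign}(t)\sin at\,dt=\frac2a,\qquad \int|t|\cos at\,dt=-\frac2{a^2},\qquad \int\tanh(ht)\sin at\,dt=\frac{\pi}{h\sinh(\pi a/2h)} .$$

By (1), $B(t)e^{2\mathrm it}=\int e^{\mathrm i(2+w)t}\mu(dw)$. We substitute $a=2+w$ and apply Jensen's inequality to the symmetric measure $\mu$.

- *Absolute loss.* We get $-\Phi_+'(0)=\int\operatorname{sign}(t)B(t)\sin2t\,dt\ge B(0)\ge1/9$. Also $\Phi_+''\le1/(2h)$. Hence $\Phi_+(2h/9)\le\Phi_+(0)-h/81$.
- *Log-cosh loss.* We get $-\Phi_+'(0)\ge\pi B(0)/(h\sinh(\pi/h))\ge e^{-\pi/h}$. Also $\Phi_+''\le1$. Hence $\Phi_+(e^{-\pi/h})\le\Phi_+(0)-\frac12e^{-2\pi/h}$.
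- *Huber loss.* For $j=\pm1$ we have $\ell'(j+ht)=j\,[1-\min((-jht)_+,2)]$. Since $(h|t|-2)_+\le h^2t^2/8$,

$$-\Phi_+'(0)=-\frac12\int\min(h|t|,2)B(t)\cos2t\,dt\ge\frac{hB(0)}4-\frac{3h^2}4\ge\frac h{40}.$$

  Also $\Phi_+''\le1$. Hence $\Phi_+(h/40)\le\Phi_+(0)-h^2/3200$.

In each case, some $\beta\in(0,1/2]$ improves on $\Phi_+(0)$ by at least $\Delta(\min_gH_g)$, for a suitable $c=c(R,G)$. By convexity, $\Phi_+(\beta)\ge\Phi_+(0)$ for all $\beta\le0$.

For $\theta\in\mathbb R^P$, let $\beta(\theta)$ be the contribution of the constant features to the prediction. For fixed tables, $z(\theta,\phi)-\beta(\theta)-z_W$ has mean zero and is independent of $\xi$. Jensen's inequality gives $F(\theta)\ge\Phi_\sigma(\beta(\theta))$. Conversely, for every $|\beta|\le1/2$, some model in $\Theta$ predicts $z_W+\beta$ and has risk $\Phi_\sigma(\beta)$. Therefore

$$\sigma\beta(\hat\theta)\le0\quad\Longrightarrow\quad\mathcal E(\hat\theta)\ge\Delta(\min_gH_g). \tag{9}$$

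**Step 4: the protocol cannot find $\sigma$.** Let $E=\{\beta(\hat\theta)>0\}$. We pass from $\sigma=+1$ to $\sigma=-1$ by changing the noise law of one sample at a time. Probabilities include the random tables.

Consider one such change, for a sample held by a client of tier $g$. Write $n=n_g$ and $k=k_g$. Condition on the seed, the tables outside part $g$, this sample's features outside part $g$, and the features of the client's other samples. All of these are independent of $W_g$ and of this sample's input $X_g$.

For each fixed $y\in\mathbb R$, define a two-party protocol in which Alice holds $W_g$ and Bob holds $X_g$:

1. Alice generates the labels of the client's other samples and sends them to Bob.
2. Alice generates the data of all other clients and simulates them and the server. Bob plays the client, giving the distinguished sample the label $y$.
3. Alice announces whether $E$ occurred.

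Alice generates each label with the noise law that its sample currently has.

We bound the cost of sending a label. Its density is at most $1/(4h)$ on $[-A/2-1,\,A/2+1]$. At distance $ht$ outside this interval, it is at most $\min(1,(4/t)^4)/(4h)$. By (7), this envelope has mass

$$\frac{A+2}{4h}+\frac83\le\frac Ah\le K^2 .$$

Each label thus costs at most $2\log_2K$. By Assumption 1, all the labels together cost at most $2kV$. Including the server's messages and the final bit, Alice spends at most $4kV$. Bob spends at most $k$.

Let $\mathsf a_y(W_g,X_g)$ be the probability that Alice announces $E$, and put $\eta=\ln n/(2k)\le1/2$. For $|\omega|\ge1/h$,

$$\lambda_g|\omega|\ge\frac{400}{184}\,e^{2J}\sqrt{\frac{\ln n}k}\ge3e^{2J}\sqrt\eta .$$

Since $J^{D_g}\ge2^{23k}$, Lemma 2 gives

$$\big|\mathbb E[\mathsf a_y\,e^{-\mathrm i\omega\lambda_gS_g}]\big|\le(2^{-23k}2^{5k})^\eta\le n^{-6}.$$

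Under our conditioning, $z_W-\lambda_gS_g$ is constant. So (8) yields

$$\big|\mathbb E[\mathsf a_y\,\psi(y-z_W)]\big|\le\frac{n^{-6}}{4h}\qquad\text{for every }y .$$

Changing this sample's noise law changes the conditional probability of $E$ by $\int\mathbb E[\mathsf a_y\psi(y-z_W)]\,dy$, up to sign. Split the integral at $|y|=Y:=A+1+n^2h$.

- By (7) and $n\ge K$, the inner part is at most $Yn^{-6}/(2h)\le n^{-4}$ in absolute value.
- On the outer part, $|y-z_W|>1+n^2h$. By Chebyshev's inequality, it is at most $2\int_{|t|>n^2}B(t)\,dt\le24n^{-4}$.

Each change therefore moves the probability of $E$ by at most $25n_g^{-4}$. Tier $g$ has at most $n_g(1+k_gV)\le2Rn_g^2$ samples. For $K_0$ large enough,

$$|\Pr\nolimits_+(E)-\Pr\nolimits_-(E)|\le\sum_g\frac{50R}{n_g^2}\le\frac{50RG}{K^2}\le\frac12 .$$

Hence $\Pr_+(E^c)+\Pr_-(E)\ge1/2$. For some $\sigma$ and some fixed tables, the hypothesis of (9) holds with probability at least $1/4$. This proves (a).

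**Step 5: different distributions.** Choose $g$ to maximize $\pi_g\Delta(H_g)$, and give every other tier the constant sample $\phi=0$, $y=0$. The server can simulate those clients, and they add only a constant to $F$. Apply (a) to tier $g$ alone, with $c$ and $K_0$ chosen to be valid for one tier as well. The excess risk is multiplied by $\pi_g$, which proves (b). $\square$

### A.4 Part Four: the corollaries

**Proof of Corollary 1.** Excess risk is nonnegative on $\Theta$. The lower bounds therefore follow from Theorem 2, using the absolute loss for $\nu=1$ and the Huber loss for $\nu=2$. In the second case of the corollary, we also use that a maximum of $G$ terms is at least their average.

For the upper bounds, Assumption 1 gives $A/(RK)\le H_g\le1$. Hence $H_g^\nu\ge A/(RP)^2$. When $Q\ge P^{14}$, the last term in Theorem 1 is at most

$$11RA/P^2\le11R^3\min_gH_g^\nu .$$

For unrestricted distributions, run *DC-Fed* on all tiers. For a shared distribution, run it only on a tier with the smallest $H_g$. $\square$

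**Proof of Corollary 2.** Treat each fresh sample as a separate client. Let the server keep all local iterates and stored updates. The mask policy of [1] depends only on the compressed model and the client index, so the server can evaluate it. To obtain a gradient, the server sends the current submodel in $k$ bits and receives $k$ bits.

This is a protocol with one tier of $n$ clients of capacity $k$, each holding one sample. Assumption 1 holds, and $H_1^2=1/(\kappa\ln n)$. Theorem 2(a) for the Huber loss gives the claim. $\square$
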